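# A Nearest-Point Proof of Exactness for Decomposed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed Learning (DecL) trains a structured predictor by comparing each gold output with a small set of competitors. The main theorem of Samdani & Roth (2012) says that if these comparisons detect margin violations near every separating weight vector, then DecL and global learning accept exactly the same weights. We prove this theorem in full with one choice and one inequality: a weight vector accepted by DecL must equal the nearest vector accepted by global learning. The same step shows that the hypothesis is needed at only one point for the two methods to return the same regularized solution. We also give a short derivation of their theorem for pairwise Markov networks.

## 1. Introduction

Max-margin learning for structured prediction (Taskar et al., 2004; Tsochantaridis et al., 2004) asks each gold output to beat exponentially many alternatives. The DecL method of Samdani & Roth (2012) keeps only the alternatives in a neighborhood of the gold output. Their Theorem 1, on which their other guarantees rest, gives a local condition under which this leaves the set of separating weights unchanged.

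Their argument, as outlined in their Sec. 5, observes that the global and decomposed solution sets are both closed and convex, and reduces the claim to weights just beyond the boundary of the global set. We show that this reduction can be skipped. Take any DecL solution and the global solution nearest to it. A short step from the second toward the first is again a global solution, so their distance must be zero.

The tools we use are classical. Choosing a nearest point and perturbing it is the textbook route to the separating hyperplane theorem, and the same short step shows that local optima of convex programs are global (Boyd & Vandenberghe, 2004, Secs. 2.5.1 and 4.2.2). For Markov networks we use the standard polynomial form of a function of binary variables (Boros & Hammer, 2002), centered at a reference assignment as in the canonical form of Sontag et al. (2010). Theorems 1 and 2 below are due to Samdani & Roth; our contribution is the route to them. We know of no proof by other authors. We did not have access to their supplement or to the text of the related thesis (Samdani, 2014), so our comparison is with their published outline and our own completion of it.

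Sec. 2 fixes notation and Sec. 3 defines the two learning problems. Sec. 4 proves the main theorem and derives its consequences.

## 2. Problem Setting

Outputs $\mathbf y$ lie in a set $\mathcal Y\subseteq\{0,1\}^n$. On input $\mathbf x$ they are scored by $f(\mathbf x,\mathbf y;\mathbf w)=\mathbf w\cdot\phi(\mathbf x,\mathbf y)$, with weights $\mathbf w\in\mathbb R^d$. We are given training instances $(\mathbf x^1,\mathbf y^1),\dots,(\mathbf x^m,\mathbf y^m)$ and an arbitrary loss $\Delta\ge0$ with $\Delta(\mathbf y,\mathbf y)=0$.

**Margin violation:** For instance $j$ and output $\mathbf y$, put

$$g_j(\mathbf y;\mathbf w)=f(\mathbf x^j,\mathbf y;\mathbf w)-f(\mathbf x^j,\mathbf y^j;\mathbf w)+\Delta(\mathbf y^j,\mathbf y).$$

This is an affine function of $\mathbf w$, and $g_j(\mathbf y^j;\mathbf w)=0$.

We write $B(\mathbf w,\epsilon)$ for the closed ball of radius $\epsilon$ about $\mathbf w$ in any fixed norm, and $s(\mathbf y,\mathbf y')$ for the set of coordinates where $\mathbf y$ and $\mathbf y'$ differ.

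## 3. Global and Decomposed Learning

**Global Learning (GL):** The GL objective is $\sum_j\max_{\mathbf y\in\mathcal Y}g_j(\mathbf y;\mathbf w)$. Its zero set is

$$W^*=\{\mathbf w \mid g_j(\mathbf y;\mathbf w)\le0\ \text{ for all } j \text{ and all }\mathbf y\in\mathcal Y\}. \tag{1}$$

**Decomposed Learning (DecL):** Each instance comes with a neighborhood $nbr(\mathbf y^j)\subseteq\mathcal Y$ containing $\mathbf y^j$, and the maximum is taken over that neighborhood only. The zero set becomes

$$W^{dec}=\{\mathbf w \mid g_j(\mathbf y;\mathbf w)\le0\ \text{ for all } j \text{ and all }\mathbf y\in nbr(\mathbf y^j)\}. \tag{2}$$

Neighborhoods usually come from a *decomposition*, a family $\mathcal S^j$ of sets of coordinates. In that case $nbr(\mathbf y^j)$ consists of the $\mathbf y\in\mathcal Y$ for which $s(\mathbf y^j,\mathbf y)$ lies inside a member of $\mathcal S^j$. We need this special form only in Sec. 4.2.

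## 4. Theoretical Analysis

We keep the standing assumption and the goal of Samdani & Roth.

**Assumption 1:** $W^*\neq\emptyset$.

**Exactness:** DecL is *exact* when $W^{dec}=W^*$.

It is convenient to give their hypothesis a name.

**Local sufficiency:** The neighborhoods are *sufficient near* $\mathbf w$ if there is an $\epsilon>0$ such that, for every $\mathbf w'\in B(\mathbf w,\epsilon)$ and every $j$,

$$\exists\,\mathbf y\in\mathcal Y:\ g_j(\mathbf y;\mathbf w')>0\quad\Longrightarrow\quad\exists\,\mathbf y'\in nbr(\mathbf y^j):\ g_j(\mathbf y';\mathbf w')>0. \tag{3}$$

The radius $\epsilon$ may depend on $\mathbf w$.

**Theorem 1** (Samdani & Roth, 2012, Theorem 1)**.** *If the neighborhoods are sufficient near every point of $W^*$, then DecL is exact.*

*Proof.* Every inequality in (2) occurs in (1), so $W^*\subseteq W^{dec}$. Conversely, let $\mathbf v\in W^{dec}$, and let $\mathbf w$ be a point of the non-empty closed set $W^*$ nearest to $\mathbf v$.

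For $t\in(0,1]$, the point $\mathbf w'=(1-t)\mathbf w+t\mathbf v$ satisfies the affine inequalities (2), because $\mathbf w$ and $\mathbf v$ do. For small $t$ it also lies in $B(\mathbf w,\epsilon)$, so (3) gives $\mathbf w'\in W^*$. By the choice of $\mathbf w$,

$$\|\mathbf v-\mathbf w\|\le\|\mathbf v-\mathbf w'\|=(1-t)\,\|\mathbf v-\mathbf w\|.$$

Hence $\mathbf v=\mathbf w\in W^*$. ∎

The only outside fact used is that a nearest point exists. The set $W^*$ is closed because (1) consists of non-strict affine inequalities. A large closed ball about $\mathbf v$ therefore meets it in a non-empty compact set, on which the distance to $\mathbf v$ attains its minimum.

**Comparison with the boundary argument:** The natural completion of the published outline supposes that some $\mathbf v\in W^{dec}$ lies outside $W^*$ and joins it by a segment to a reference point of $W^*$. One shows that the segment has a last point in $W^*$ and that this point comes before $\mathbf v$. One then steps past it, staying within both the segment and the ball, to reach a contradiction. This can be abbreviated by citing the connectedness of convex sets, but the last-point argument then reappears in the proof that an interval is connected.

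Both routes are elementary, so the saving is small in absolute terms. The proof above needs no reference point, no analysis of where a segment leaves $W^*$, and no contradiction. Of the four properties invoked in the outline, it uses neither the convexity of $W^*$ nor the closedness of $W^{dec}$. It also applies the hypothesis at the solution of a minimization problem, which leads to the following refinement.

### 4.1. Agreement of the Regularized Solutions

Exactness matters because a learner returns the separating vector that minimizes a regularizer. For that purpose, sufficiency near a single point is enough.

**Corollary 1.** *Let $R:\mathbb R^d\to\mathbb R$ be convex, and let $\mathbf w$ minimize $R$ over $W^*$. If the neighborhoods are sufficient near $\mathbf w$, then $\mathbf w$ minimizes $R$ over $W^{dec}$. In particular, if $R$ is strictly convex, GL and DecL return the same weights.*

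*Proof.* Let $\mathbf v\in W^{dec}$. As in the proof of Theorem 1, $\mathbf w'=(1-t)\mathbf w+t\mathbf v$ lies in $W^*$ for small $t>0$. Thus

$$R(\mathbf w)\le R(\mathbf w')\le(1-t)R(\mathbf w)+tR(\mathbf v),$$

and so $R(\mathbf w)\le R(\mathbf v)$. A strictly convex function has at most one minimizer on a convex set, which gives the last claim. ∎

The corollary can apply when DecL is not exact. Take $\mathcal Y=\{0,1\}^2$, the score $w_1y_1+w_2y_2+w_3y_1y_2$, the zero-one loss, and one instance with gold output $00$ and neighborhood $\{00,10,01\}$. Then $W^{dec}=\{\mathbf w\mid w_1,w_2\le-1\}$, while $W^*$ also requires $w_1+w_2+w_3\le-1$. The point $(-1,-1,2)$ shows that the sets differ. However, the extra inequality is strict at $(-1,-1,0)$, the point of $W^*$ of least Euclidean norm, so the neighborhood is sufficient near it.

### 4.2. Exactness for Pairwise Markov Networks

We now derive the other theorem of Samdani & Roth. Let $\mathcal Y=\{0,1\}^n$, let $E$ be the edge set of a graph on $\{1,\dots,n\}$, and let

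$$f(\mathbf x,\mathbf y;\mathbf w)=\sum_i\phi_i(y_i,\mathbf x;\mathbf w)+\sum_{(i,k)\in E}\phi_{ik}(y_i,y_k,\mathbf x;\mathbf w),$$

with potentials linear in $\mathbf w$. Evaluating the potentials at $\mathbf x^j$ and $\mathbf w$, put

$$\kappa^j_{ik}(\mathbf w)=\phi_{ik}(1,1)+\phi_{ik}(0,0)-\phi_{ik}(1,0)-\phi_{ik}(0,1).$$

**Assumption 2:** Each $\kappa^j_{ik}$ is either positive throughout $W^*$ (*submodular*, in their terminology) or negative throughout $W^*$ (*supermodular*), and its sign is known.

**Subadditivity:** $\Delta$ is *subadditive* if $\Delta(\mathbf y,\mathbf y')\le\Delta(\mathbf y,\mathbf p)+\Delta(\mathbf y,\mathbf q)$ for all outputs with $s(\mathbf y,\mathbf y')=s(\mathbf y,\mathbf p)\cup s(\mathbf y,\mathbf q)$.

Set $b^j_{ik}=\kappa^j_{ik}$ if $y^j_i=y^j_k$, and $b^j_{ik}=-\kappa^j_{ik}$ otherwise. Let $E^j$ consist of the edges with $b^j_{ik}>0$ on $W^*$. These are the submodular edges with equal gold labels and the supermodular edges with unequal ones. The decomposition $\mathcal S_{pair}(\mathbf y^j)$ is the partition of $\{1,\dots,n\}$ into connected components under $E^j$.

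**Theorem 2** (Samdani & Roth, 2012, Theorem 2)**.** *Under Assumptions 1 and 2, if $\Delta$ is subadditive, then DecL with the decompositions $\mathcal S_{pair}(\mathbf y^j)$ is exact.*

*Proof.* Fix $\mathbf w\in W^*$. The finitely many strict inequalities $b^j_{ik}(\mathbf w)<0$, over all $j$ and all $(i,k)\in E\setminus E^j$, persist on some ball $B(\mathbf w,\epsilon)$. Fix $\mathbf w'$ in this ball and an instance $j$.

For an output $\mathbf y$, let $z_i=1$ if $y_i\ne y^j_i$ and $z_i=0$ otherwise. On binary arguments, $\phi_{ik}$ equals $\kappa^j_{ik}(\mathbf w')\,y_iy_k$ plus an affine function of $y_i,y_k$. Substitute $y_i=z_i$ where $y^j_i=0$ and $y_i=1-z_i$ where $y^j_i=1$. This gives

$$f(\mathbf x^j,\mathbf y;\mathbf w')-f(\mathbf x^j,\mathbf y^j;\mathbf w')=\sum_i a_iz_i+\sum_{(i,k)\in E}b^j_{ik}(\mathbf w')\,z_iz_k, \tag{4}$$

with coefficients $a_i$ independent of $\mathbf y$.

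For each component $c$, let $\mathbf y^{(c)}\in nbr(\mathbf y^j)$ agree with $\mathbf y$ on $c$ and with $\mathbf y^j$ elsewhere. Summing (4) over the outputs $\mathbf y^{(c)}$ reproduces every term of (4) for $\mathbf y$, except those of edges between different components. Such edges lie outside $E^j$, so the missing terms are at most zero. Subadditivity, applied one component at a time, gives $\Delta(\mathbf y^j,\mathbf y)\le\sum_c\Delta(\mathbf y^j,\mathbf y^{(c)})$. Therefore

$$g_j(\mathbf y;\mathbf w')\le\sum_c g_j(\mathbf y^{(c)};\mathbf w').$$

If the left side is positive, so is some term on the right. This is (3), and Theorem 1 applies. ∎

To establish sufficiency near $\mathbf w$, this proof used the signs at $\mathbf w$ alone. So suppose only that the $\kappa^j_{ik}$ are non-zero at the GL solution for a strictly convex regularizer, and build $E^j$ from their signs there. For subadditive $\Delta$, Corollary 1 shows that DecL returns that solution, whatever the signs are elsewhere in $W^*$.

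## 5. Conclusion

The exactness theorem for DecL follows from comparing a decomposed solution with its nearest global solution, for any neighborhoods and any loss. Replacing distance by a regularizer shows that the learned weights agree as soon as the neighborhoods suffice near the GL solution. For pairwise Markov networks, this means that the signs of the interactions need to be known only for the weights one intends to learn.
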